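# Leaky Adversaries: An Exact Information Law for Sharpness-Aware Minimization near a Valley of Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of sharpness-aware minimization (SAM), including variance suppression, try to bring the adversary closer to the true maximizer of the population loss. We determine what happens when this goal is met, for smooth losses with a manifold of minimizers, a simple top Hessian eigenvalue $\lambda$, a small radius $\rho$, and a much smaller step size. The outcome is governed by the *leakage*, the mutual information between the adversary and the minibatch of the descent step. With at most $\iota\rho^2$ nats per step, the possible limiting trajectories are exactly the solutions of an explicit differential inclusion, which becomes the gradient flow of $\lambda$ at $\iota=0$.

For models with no dead parameter direction, trained with batch size $b$ and resampled label noise of variance $\sigma^2$, we obtain a sharp threshold. Holding the iterates at a nondegenerate minimizer costs $(1+o(1))\,b\rho^2\lambda/(2\sigma^2)$ nats per step, however small the positive tolerance of the inner problem. On wide two-layer sigmoid networks, arbitrarily accurate adversaries can therefore select arbitrarily sharp minima. Under small rotation-invariant label noise, two unbiased loss estimators with the same law and arbitrarily small variance move the sharpness in opposite directions.

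## 1 Introduction

Sharpness-aware minimization (SAM) looks for flat minima by minimizing the largest loss in a ball around the parameters (Foret et al., 2021). In practice the maximizing perturbation, or *adversary*, is computed from one minibatch. Li and Giannakis (2023) observed that such an adversary can be friendly to the remaining data, and asked whether a more powerful one can be found. Their method, VaSSO, suppresses the variance of the adversary's gradient so that it reflects the sharpness of the whole loss. Multi-step ascent (Kim et al., 2023) and more faithful ascent directions (Chen and Zhou, 2026) also seek a better solution of the inner problem.

This program rests on a natural premise: an adversary that nearly solves the population inner problem should make the algorithm nearly minimize worst-case sharpness. We show that the premise fails at every positive tolerance, and we identify the quantity that has to be controlled as well.

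The reason is that near a valley of minima the inner problem has two almost tied solutions, pointing in opposite directions. Choosing between them costs almost no accuracy. If the choice depends on the minibatch of the descent step, it can bias that step by order $\rho$, whereas the force that reduces sharpness has order $\rho^2$. We call such an adversary *leaky*.

Our contributions are listed below. All concern small steps and radii near a manifold of minimizers with a simple top Hessian eigenvalue.

❖ **Variance does not determine the outcome.** Under small rotation-invariant label noise, exact maximization of one unbiased loss estimator decreases sharpness, while another estimator with the same law increases it. The effect persists as their variance tends to zero (Theorem 1).

❖ **An exact law.** For general smooth stochastic losses, we characterize all limiting trajectories of accurate adversaries that leak at most $\iota\rho^2$ nats per step (Theorem 2).

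❖ **A sharp threshold.** Under label noise and without dead directions, the leakage needed to stay at a nondegenerate minimizer is asymptotically its worst-case sharpness times $b/\sigma^2$. The upper bound holds at a fixed small radius for every positive tolerance (Theorem 3).

❖ **A consequence for networks.** On wide two-layer sigmoid networks with nonnegative spanning inputs and label noise, accuracy of the adversary implies no bound on the final sharpness or on the error at given test inputs (Corollary 1).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\partial$ denotes a Jacobian, and $A^+$ is a pseudoinverse. Information is measured in nats.

## 2 The known, the setting, and the challenge

This section recalls the algorithm, defines accuracy and leakage, and shows by example that accuracy is not enough.

### 2.1 The known

Let $f=\mathbb E f_B$ be the population loss on $\mathbb R^d$, where $B$ is a random minibatch, and put $g_B=\nabla f_B$. SAM targets

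$$\min_x\ \Phi(x),\qquad \Phi(x):=\max_{\|\epsilon\|\le\rho}f(x+\epsilon).\tag{1}$$

Its generic form draws a fresh independent minibatch $B_t$, chooses an adversary with $\|\epsilon_t\|\le\rho$, and updates

$$x_{t+1}=x_t-\eta\,g_{B_t}(x_t+\epsilon_t).\tag{2}$$

SAM points $\epsilon_t$ along $g_{B_t}(x_t)$. VaSSO points it along a moving average that gives the current gradient weight $\theta$. Li and Giannakis (2023) prove that, for $\eta$ and $\rho$ of order $T^{-1/2}$ over $T$ steps, this reduces the mean square error of the gradient estimate by about the factor $\theta$. Their guarantee does not say which minimizer is selected.

For full-batch SAM, Wen et al. (2023) show that the iterates follow the gradient flow of the top Hessian eigenvalue along the minimizers. This is the behavior that one hopes to recover with a good stochastic adversary.

### 2.2 The setting

An adversary may depend on $B_t$, on the past, and on private randomness.

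**Definition 1 (accuracy and leakage).** An adversary is *$\delta$-accurate* if $f(x_t+\epsilon_t)\ge\Phi(x_t)-\delta$ almost surely at every step. Its *leakage* $I_t$ is the mutual information between $\epsilon_t$ and $B_t$ under their conditional law given $(B_j,\epsilon_j)_{j<t}$.

Accuracy refers to the true inner problem, with no linearization and no averaging over time.

**Assumption 1 (smoothness).** Each $f_B$ is $C^\infty$. Each derivative is bounded on compact sets, uniformly in $B$.

**Assumption 2 (valley).** $\Gamma$ is a connected embedded smooth manifold of local minimizers of $f$, with $0<\dim\Gamma<d$. For $z\in\Gamma$, the kernel of $H(z)=\nabla^2f(z)$ is the tangent space of $\Gamma$, and the largest eigenvalue $\lambda(z)$ is simple.

Write $v(z)$ for a unit top eigenvector, $P(z)$ for the tangent projector, and $\pi(x)$ for the nearest point of $\Gamma$. The gradient of $\lambda$ along $\Gamma$ is $\nabla_\Gamma\lambda=P\nabla^3f[v,v]$. The worst-case sharpness is $\Phi(z)-f(z)=\frac12\rho^2\lambda(z)+O(\rho^3)$.

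Some results use the standard model of resampled label noise (Blanc et al., 2020; Z. Li et al., 2022).

**Assumption 3 (label noise).** There are $n$ inputs with smooth centered outputs $F=(F_1,\dots,F_n)$, and

$$f_B(x)=\frac1b\sum_{l=1}^b\big[\varphi_{i_l}(F_{i_l}(x))-\zeta_lF_{i_l}(x)\big].$$

Each index $i_l$ is uniform on $\{1,\dots,n\}$. Given the indices, $\zeta$ is uniformly bounded and centered, with covariance $\sigma^2\mathrm{Id}$ and $\sigma>0$. The smooth functions $\varphi_i$ satisfy $\varphi_i''>0$, $\varphi_i(0)=\varphi_i'(0)=0$ and $\varphi_i''(0)=1$. On $\Gamma$, we have $F=0$, and $J:=\partial F$ has rank $n$.

For squared loss, $F_i$ is the output minus the clean label. Logistic loss with randomly flipped labels is also covered. If the label $Y$ has mean $p\in(0,1)$, take $\zeta=(Y-p)/\sqrt{p(1-p)}$, and let $F_i$ be $\sqrt{p(1-p)}$ times the deviation of the logit from its optimum. Then $\sigma=1$.

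### 2.3 The challenge: leaky adversary

**Ties are built into SAM.** At $z\in\Gamma$, the quadratic model of $f$ has the two maximizers $\epsilon=\nu\rho v$ with $\nu=\pm1$. Define

$$\chi_B(z):=P\,\nabla^2f_B(z)\,v,\qquad \Sigma(z):=\mathbb E[\chi_B\chi_B^\top].$$

The vector $\chi_B$ is centered because $PHv=0$. The tangential part of the descent gradient is

$$Pg_B(z+\nu\rho v)=Pg_B(z)+\rho\,\nu\chi_B+\tfrac12\rho^2P\nabla^3f_B[v,v]+O(\rho^3).$$

When $\nu$ is independent of $B$, its mean is $\frac12\rho^2\nabla_\Gamma\lambda+O(\rho^3)$. A correlation of order $\rho$ between $\nu$ and $\chi_B$ already makes the second term equally large.

**Same variance, opposite bias.** Consider an idealized form of variance suppression, in which the average over past batches is replaced by the exact loss and the inner problem is solved exactly:

$$\epsilon_t\in\operatorname*{arg\,max}_{\|\epsilon\|\le\rho}\ \big[(1-\theta)f+\theta f_{B_t}\big](x_t+\epsilon).\tag{3}$$

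This estimator is unbiased for either sign of $\theta$, and its variance is proportional to $\theta^2$. On compact sets the adversary is $O(|\theta|\rho)$-accurate. Negative weights arise naturally: for a data set of size $N$, the weight $\theta=-b/(N-b)$ gives the loss on all samples outside the current minibatch.

**Theorem 1 (variance does not determine the bias).** *Let Assumptions 1–3 hold. Suppose that every batch contains each input once, and that $\zeta/\sigma$ has a fixed rotation-invariant density. Run (2)–(3) from $z_0\in\Gamma$ with $\nabla_\Gamma\lambda(z_0)\ne0$. There are $\sigma_0,c_1,c_2>0$ with the following property.*

*Let $\sigma\le\sigma_0$, $\rho\le\rho_0(\sigma)$ and $0<|\theta|\le\theta_0(\sigma,\rho)$, and put $t=\lfloor c_1/(\eta\rho\sigma)\rfloor$. With probability tending to one as $\eta\to0$, the iterate $x_t$ is within $\rho$ of $\Gamma$, and*

$$\lambda(\pi(x_t))\le\lambda(z_0)-c_2\ \text{ if }\theta>0,\qquad \lambda(\pi(x_t))\ge\lambda(z_0)+c_2\ \text{ if }\theta<0.$$

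Here the estimators with weights $\theta$ and $-\theta$ have the same law as random functions. No criterion based on that law can distinguish them. Moreover, $c_1$ and $c_2$ do not depend on $\theta$, because any remaining trace of the current minibatch is enough to break the tie.

## 3 The information law

We first describe everything that an accurate adversary can do with a given amount of information. We then compute the amount needed to stop the reduction of sharpness.

### 3.1 Limiting dynamics and the threshold

For $\iota\ge0$ and $z_0\in\Gamma$, consider the differential inclusion on $\Gamma$

$$\boxed{\ \dot z\in-\tfrac12\nabla_\Gamma\lambda(z)+\Big\{\Sigma(z)^{1/2}\gamma:\ \tfrac12\|\gamma\|^2\le\iota\Big\},\qquad z(0)=z_0.\ }\tag{4}$$

Fix a horizon $S>0$ up to which all its solutions remain in one compact subset of $\Gamma$. Every small $S$ qualifies. For a run of (2) from $z_0$, put $Z(s)=x_{\lfloor s/(\eta\rho^2)\rfloor}$ for $0\le s\le S$.

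**Theorem 2 (exact law).** *Let Assumptions 1–2 hold, and let $\rho\to0$ along a sequence.*

*(i) Suppose that $\eta,\delta=o(\rho^2)$, and that the adversaries are $\delta$-accurate with $I_t\le(\iota+o(1))\rho^2$ uniformly over steps and histories. Then the uniform distance from $Z$ to the solution set of (4) tends to zero in probability.*

*(ii) Conversely, fix any solution of (4) and any sequence of tolerances $\delta>0$. For sufficiently small step sizes, there are $\delta$-accurate adversaries with $I_t\le\iota\rho^2$ for which $Z$ converges to that solution, uniformly in probability.*

Thus accuracy together with leakage $o(\rho^2)$ recovers the gradient flow of worst-case sharpness, at any fixed batch size. Leakage of order $\rho^2$ adds an ellipsoid of possible velocities, and nothing more.

The velocity zero becomes available when $\iota$ reaches

$$\iota_*(z):=\sup_{w\in\mathbb R^d}\Big\{\tfrac12\langle w,\nabla_\Gamma\lambda(z)\rangle-\tfrac12w^\top\Sigma(z)w\Big\}\in[0,\infty].$$

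Theorem 2 covers only $O(1/(\eta\rho^2))$ steps. The next result concerns longer runs at a fixed radius, where higher-order forces also matter. Take $\eta=\eta_0/\sqrt T$, keep $\rho$ and $\delta$ fixed, and let $T\to\infty$. A family of adversaries *holds the iterates within $a$ of $z$* if

$$\mathbb P\big(\|x_t-z\|\le a\ \text{ for all }T/2\le t\le T\big)\to1.$$

Under Assumption 3, a *dead direction* is a vector $w\ne0$ such that $J(x)w=0$ on some nonempty open set. For analytic models, this means that the outputs never depend on that direction. We call $z\in\Gamma$ *nondegenerate* if the $n$ vectors $P\nabla^2F_i(z)v$ are linearly independent.

**Theorem 3 (sharp threshold).** *Let Assumptions 1–2 hold and let $z\in\Gamma$.*

*(i) For every $\iota<\iota_*(z)$ there is $a>0$ such that the following holds for $\rho\le a$ and $\delta\le a\rho^2$. Any $\delta$-accurate adversaries that hold the iterates within $a$ of $z$ satisfy*

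$$\liminf_{T\to\infty}\ \frac2T\sum_{T/2\le t<T}\mathbb EI_t\ \ge\ \iota\rho^2.$$

*(ii) Under Assumption 3, $\iota_*(z)\le b\lambda(z)/(2\sigma^2)$, with equality if $z$ is nondegenerate.*

*(iii) Let Assumption 3 hold with no dead direction. Suppose that the gradient flow of $f$ from $x_0$ converges to $z_0\in\Gamma$, and that $b\lambda/(2\sigma^2)<\iota$ along some path in $\Gamma$ from $z_0$ to $z$. Then there are $\rho_0,C>0$ such that, for every $\rho\le\rho_0$ and every $\delta>0$, some $\delta$-accurate adversaries with $I_t\le\iota\rho^2$ hold the iterates within $C\rho^2$ of $z$.*

In (iii), neither $\rho_0$ nor the information budget depends on $\delta$. Taking $z_0=z$ shows that the bounds match at every nondegenerate minimizer. As $\rho\to0$,

$$\boxed{\ \text{critical leakage per step}=(1+o(1))\ \frac b{\sigma^2}\,\big[\Phi(z)-f(z)\big].\ }\tag{5}$$

The architecture and the number of parameters enter the leading term only through the sharpness.

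### 3.2 Additional perspectives

**When leakage is harmless.** Along every solution of (4), $\lambda$ decreases as long as $\|\nabla_\Gamma\lambda\|^2>8\iota\|\Sigma\|$. If every $f_B$ is stationary on $\Gamma$, as in noiseless interpolation, then $\Sigma=0$. In that case (4) is the gradient flow for every $\iota$.

**A different kind of friendliness.** The rule that cancels the drift in Theorem 3(iii) raises the population loss by $\frac12\rho^2\lambda$ to leading order. It also *lowers* the expected loss of its own minibatch by that amount; see the remark after the proof. Making an adversary hostile to the rest of the data does not exclude this behavior.

**Separate batches.** If (3) uses a minibatch independent of $B_t$, its leakage is zero. For $\theta=o(\rho)$ and $\eta=o(\rho^2)$, it then follows the gradient flow of $\lambda$ for both signs of $\theta$. This follows from Theorem 2(i), whose proof needs accuracy only near a compact part of $\Gamma$. The motion is of order $\eta\rho^2$ per step, compared with $\eta\rho\sigma$ in Theorem 1.

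## 4 Two-layer networks

We now verify the hypotheses for a concrete architecture. Consider the network

$$\omega\mapsto\sum_{j=1}^M a_j\,\psi(\langle w_j,\omega\rangle),$$

where $\psi$ is the sigmoid, both layers are trained, and $M\ge2n$. Every input has last coordinate $1$, which supplies the hidden biases. The training inputs $\omega_1,\dots,\omega_n$ are distinct, have nonnegative entries, and span the input space. The loss is squared or logistic, with label noise as in Assumption 3. Let $\Gamma$ be the set of global minimizers at which the feature matrix $[\psi(\langle w_j,\omega_i\rangle)]_{ij}$ has rank $n$.

**Corollary 1.** *Suppose that the gradient flow from $x_0$ converges to a point of $\Gamma$. For every $z\in\Gamma$, all sufficiently small $\rho$, and every $\delta>0$, some $\delta$-accurate adversaries with leakage $O(\rho^2)$ hold the iterates within $O(\rho^2)$ of $z$.*

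*The point $z$ can be chosen with arbitrarily large $\lambda(z)$, or with arbitrary prescribed outputs at $M-n$ further distinct inputs. Almost every $z\in\Gamma$ is nondegenerate, and hence has the threshold (5).*

## 5 Other related works

**Implicit bias of SAM.** Bartlett et al. (2023) and Wen et al. (2023) identified the oscillation of full-batch SAM along the top eigenvector and the resulting decrease of $\lambda$. Wen et al. also treat batch size one, and we adopt their manifold setting. These works analyze particular linearized adversaries. Theorem 2 covers all accurate stochastic adversaries within an information budget.

**Dependence on the minibatch.** Andriushchenko and Flammarion (2022), T. Li et al. (2024) and Luo et al. (2025) attribute much of SAM's benefit to the batch-specific part of its perturbation. Luo et al. derive the corresponding first-order drift. The experiment with two independent batches in Li and Giannakis (2023), revisited by B. Li et al. (2025), shows that adversaries of equal variance can generalize differently. Han et al. (2026) probe SAM's perturbations empirically and leave the role of minibatch dependence unresolved. We show that this dependence survives arbitrarily accurate inner solutions, and we quantify it exactly.

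**Max-oracles and information.** Jin et al. (2020) and Lin et al. (2020) analyze descent with an approximate max-oracle, using gradients that are exact or unbiased given the oracle's answer. Leakage removes that unbiasedness. Latorre et al. (2023) point out a different, deterministic difficulty caused by multiple inner maximizers. Bounding selection bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017).

Our proofs also use sliding motions (Filippov, 1988), stochastic approximation of differential inclusions (Benaïm et al., 2005), and the idea of splitting a distribution into prescribed posteriors (Aumann and Maschler, 1995). Connecting networks through spare neurons follows Venturi et al. (2019).

**Limitations.** The results are asymptotic. The admissible step sizes and radii depend on the loss, and the required horizon depends on $\delta$. Eigenvalue crossings are not covered. The adversaries in Theorems 2(ii) and 3(iii) use knowledge of the loss and serve to delimit possible guarantees. We do not claim that practical SAM or VaSSO is accurate in the sense of Definition 1, or that either method increases sharpness.

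## 6 Concluding remarks

In the regime studied here, solving SAM's inner problem accurately does not determine which minimizer is selected. The remaining freedom is measured by what the adversary knows about the descent minibatch. A guarantee of flatness for accurate adversaries must therefore restrict that dependence as well. Under the label-noise hypotheses of Theorem 3, equation (5) gives the exact amount of information needed to stop the reduction of sharpness.

---

# Supplementary Document

## A Missing proofs

Normalize $f=0$ on $\Gamma$, and let $K\subset\Gamma$ be compact. Constants $c,C$ and $O(\cdot)$ terms are uniform over $K$ and independent of $\rho,\delta,\eta$, except in Lemma 4 and where these parameters are explicitly fixed. The sign of $v$ is chosen continuously, locally or along a path.

A *rule* is a conditional law of $\epsilon$ given $B$. Its leakage is $I(\epsilon;B)$, and its *force* at $x$ is $G=\mathbb E\,g_B(x+\epsilon)$. It is $\delta$-accurate at $x$ if $f(x+\epsilon)\ge\Phi(x)-\delta$ almost surely. Mixing rules independently of $B$ averages their forces. It also preserves any common bound on their leakage, since mutual information is convex in the conditional law.

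### A.1 Useful lemmas

**Lemma 1 (two maximizers).** *There is $c_0\in(0,1]$ such that the following holds for $z\in K$, $\|\xi\|\le c_0$, $\rho\le c_0$ and $x=z+\rho\xi$.*

*On the ball of radius $\rho$ around $x$, the loss has two local maximizers $y_\pm=x+\rho u_\pm$ with $\|u_\pm\|=1$. It decreases at least quadratically near each, and every global maximizer is one of them. The maps $u_\pm$ are smooth in $(z,\xi,\rho)$ up to $\rho=0$. At $\xi=0$ and $\rho=0$,*

$$u_\pm=\pm v,\qquad \partial_\xi(\xi+u_\pm)=Q:=\mathrm{Id}+(\lambda\,\mathrm{Id}-H)^+H.$$

*The gap $\Delta(x):=f(y_+)-f(y_-)$ satisfies $\nabla\Delta=\nabla f(y_+)-\nabla f(y_-)$, and*

$$\nabla f(y_\pm)=\pm\rho\lambda v+O(\rho\|\xi\|+\rho^2),\qquad \Delta=O(\rho^2\|\xi\|+\rho^3).\tag{6}$$

*If $\|\xi\|=O(\sqrt\rho)$, the flow $\dot x=-\nabla f(y)$, with $y$ the better of $y_\pm$, reaches $\Delta=0$ in time $O(\sqrt\rho)$. During this time $\|\xi\|$ remains $O(\sqrt\rho)$.*

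*Proof.* The function $\rho^{-2}f(z+\rho(\xi+u))$ extends smoothly to $\rho=0$, with value $\frac12(\xi+u)^\top H(\xi+u)$. For $\xi=0$, this quadratic has exactly the maximizers $\pm v$ on the unit ball. At both, its radial derivative is positive and its Hessian on the sphere is negative definite. Compactness and the implicit function theorem give $u_\pm$.

Differentiating $H(\xi+u)=\mu u$ and $\|u\|=1$ gives $du=(\lambda\,\mathrm{Id}-H)^+H\,d\xi$. The formula for $\nabla\Delta$ is the envelope theorem, and (6) follows by Taylor expansion.

Along the stated flow, $|\Delta|$ starts at $O(\rho^{5/2})$ and decreases at rate $(2+o(1))\rho^2\lambda^2$, while $\xi$ has bounded speed. ∎

Note that $Q$ is symmetric, $Q\succeq\mathrm{Id}$, $Qv=v$, and $Q$ commutes with $H$.

**Lemma 2 (force of an accurate rule).** *Let $z=\pi(x)\in K$, $e=x-z$ and $D=\|e\|$, with $D$ and $\rho$ sufficiently small. Consider a rule with leakage $I$ that is $\delta$-accurate at $x$. Let $\nu\in\{\pm1\}$ be a sign of $\langle\epsilon,v\rangle$, and put $\beta^2=\rho D+D^2+\delta+\rho^3$. Then*

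$$\langle e,\nabla f(x+\epsilon)\rangle\ge cD^2-C(\delta+\rho^3),\qquad \langle e,G\rangle\ge cD^2-C(\delta+\rho^3+\rho^2I),\tag{7}$$

$$\partial\pi(x)G=\tfrac12\rho^2\nabla_\Gamma\lambda+\rho\,\mathbb E[\nu\chi_B]+O\big(\beta(\beta+\rho+\sqrt I)\big).\tag{8}$$

*Uniformly for $w$ in a bounded set,*

$$\rho\,\big|\langle w,\mathbb E[\nu\chi_B]\rangle\big|\le I+\tfrac12\rho^2w^\top\Sigma w+O(\rho^3).\tag{9}$$

*Proof.* Taylor expansion gives $f(x+\epsilon)=\frac12(e+\epsilon)^\top H(e+\epsilon)+O(D^3+\rho^3)$. Compare $\epsilon$ with whichever of $\pm\rho v$ has nonnegative inner product with $He$. Accuracy gives

$$e^\top H\epsilon\ \ge\ \tfrac12(\lambda\rho^2-\epsilon^\top H\epsilon)-\delta-C(D^3+\rho^3).$$

By the eigengap, $\lambda\rho^2-\epsilon^\top H\epsilon\ge c\|\epsilon-\nu\rho v\|^2$. Hence $\|\epsilon-\nu\rho v\|\le C\beta$. The first inequality in (7) also follows, because $e^\top He\ge cD^2$ and $\nabla f(x+\epsilon)=H(e+\epsilon)+O(D^2+\rho^2)$.

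Write $G=\mathbb E\nabla f(x+\epsilon)+\mathbb Ek$, where

$$k=(g_B-\nabla f)(x+\epsilon)-(g_B-\nabla f)(x)=\rho\nu(\nabla^2f_B(z)-H)v+k'.$$

Here $\|k\|\le C\rho$ and $\|k'\|\le C\beta$. Both are centered under the product of the laws of $\epsilon$ and $B$. Pinsker's inequality gives $\|\mathbb Ek\|\le C\rho\sqrt I$ and $\|\mathbb Ek'\|\le C\beta\sqrt I$. Young's inequality now yields the second part of (7).

Next, $\partial\pi(x)=P+O(D)$ and $\|G\|=O(D+\rho)$. Since $PH=0$,

$$P\nabla f(x+\epsilon)=\tfrac12P\nabla^3f[e+\epsilon,e+\epsilon]+O(D^3+\rho^3)=\tfrac12\rho^2\nabla_\Gamma\lambda+O(\rho\beta+\beta^2).$$

This proves (8).

The Donsker–Varadhan inequality states that $\mathbb Eh\le I+\log\mathbb E_\otimes\exp(h)$ for bounded $h(\epsilon,B)$, where $\mathbb E_\otimes$ uses the product law. Take $h=\pm\rho\nu\langle w,\chi_B\rangle$. Under that law, $h$ is centered and has variance $\rho^2w^\top\Sigma w$. Since $h=O(\rho)$, we obtain (9). ∎

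Near $K$ the steps of (2) have size $O(\eta)$. Writing $\mathbb E_t$ for expectation given the past, and $G_t$ for the conditional force, we therefore have

$$\begin{aligned}\mathbb E_t[D_{t+1}^2-D_t^2]&=-2\eta\langle e_t,G_t\rangle+O(\eta^2),\\ \mathbb E_t[\pi(x_{t+1})-\pi(x_t)]&=-\eta\,\partial\pi(x_t)G_t+O(\eta^2).\end{aligned}\tag{10}$$

Under Assumption 3, put $r_i(x)=\varphi_i'(F_i(x))$. Then $\nabla f=J^\top r/n$. On $\Gamma$, we have $H=J^\top J/n$ and $\|Jv\|^2=n\lambda$.

**Lemma 3 (tilted rules).** *Fix finitely many perturbations $\epsilon_j$ and probabilities $p_j>0$. Let $U_j(B)$ be centered, with $|U_j|\le\bar u\le1$ and $\sum_jp_jU_j=0$. The rule that chooses $\epsilon_j$ with probability $p_j(1+U_j(B))$ satisfies, with $y_j=x+\epsilon_j$,*

$$I\le\frac{1+\bar u}2\sum_jp_j\,\mathbb EU_j^2,\qquad G=\sum_jp_j\big(\nabla f(y_j)+\mathbb E[U_jg_B(y_j)]\big).$$

*Under Assumption 3, let $m_j\in\mathbb R^n$ have size $O(\rho)$ and satisfy $\sum_jp_jm_j=0$. For small $\rho$, the choice $U_j=\sigma^{-2}\sum_lm_{j,i_l}\zeta_l$ gives*

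$$I\le(1+O(\rho))\frac b{2n\sigma^2}\sum_jp_j\|m_j\|^2,\qquad G=\frac1n\sum_jp_jJ(y_j)^\top\big(r(y_j)-m_j\big).\tag{11}$$

*Proof.* The label $j$ has marginal law $p$. By data processing, $I\le\sum_jp_j\mathbb E[(1+U_j)\log(1+U_j)]$. Now use $(1+u)\log(1+u)\le u+\frac12u^2+\frac12|u|^3$ for $|u|\le1$. The formula for $G$ is immediate.

Under Assumption 3, the conditional moments of $\zeta$ give $\mathbb EU_j^2=b\|m_j\|^2/(n\sigma^2)$ and $\mathbb E[U_jg_B(y)]=-J(y)^\top m_j/n$. ∎

**Lemma 4 (tracking).** *Fix $\rho,\delta>0$. Let $X$ be an absolutely continuous path on a bounded time interval. Suppose that $-\dot X(s)$ is almost everywhere the force at $X(s)$ of a rule that is $\delta/2$-accurate there, has leakage at most $I$, and depends measurably on $s$.*

*Then there are $\delta$-accurate adversaries with $I_t\le I$ such that, starting from $X(0)$, $\max_t\|x_t-X(t\eta)\|\to0$ in probability as $\eta\to0$.*

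*Proof.* At step $t$, draw $s$ uniformly from $[t\eta,(t+1)\eta]$ and use the rule at time $s$. The function $\Phi(x)-f(x+\epsilon)$ is locally Lipschitz in $x$, uniformly in $\epsilon$. For small $\eta$, the rule is therefore $\delta$-accurate at $x_t$ while $\|x_t-X(t\eta)\|\le a$, for some $a>0$. If this bound ever fails, switch permanently to an exact maximizer chosen without using $B_t$.

The force of a fixed rule is locally Lipschitz in $x$, uniformly over rules. Before the switch, one step thus changes the error by $O(\eta\|x_t-X(t\eta)\|+\eta^2)$ plus a martingale difference of size $O(\eta)$. Over $O(1/\eta)$ steps, Doob's and Gronwall's inequalities bound the expected maximal stopped error by $O(\sqrt\eta)$. In particular, the switch has vanishing probability. ∎

### A.2 Proof of Theorem 1

Choose a compact neighborhood $K$ of $z_0$ in $\Gamma$ on which $\nabla_\Gamma\lambda\ne0$. Work in the region $\pi(x)\in K$, $D\le c_0\rho$. Constants below are independent of $\sigma\le1$, and $o(1)$ refers to $\theta\to0$ with $\rho$ and $\sigma$ fixed.

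**The force.** The objective in (3) is $f-\theta\langle\zeta,F\rangle/n$, where $\zeta$ is now indexed by inputs. By Lemma 1, its maximizer is within $o(1)$ of $y_\nu$ for a sign $\nu$. Its maximum near $y_\pm$ is $f(y_\pm)-\theta\langle\zeta,F(y_\pm)\rangle/n+o(\theta)$. Define

$$L=\|F(y_+)-F(y_-)\|,\qquad \hat u=\frac{F(y_+)-F(y_-)}L,\qquad Y=\frac{\langle\zeta,\hat u\rangle}\sigma,\qquad \alpha=\frac{n\Delta}{|\theta|\sigma L}.$$

The law of $Y$ is continuous, symmetric and independent of $x$. Hence $\nu=\operatorname{sign}(\alpha-\operatorname{sign}(\theta)Y)$ outside an event of probability $o(1)$, uniformly in $x$.

Put $q(\alpha)=2\mathbb P(Y<\alpha)-1$ and $k(\alpha)=2\mathbb E[Y\mathbf 1_{Y>\alpha}]$. Rotation invariance gives

$$\mathbb E\nu=q(\alpha)+o(1),\qquad \mathbb E[\nu\zeta]=-\operatorname{sign}(\theta)\,\sigma k(\alpha)\hat u+o(1).$$

The force therefore equals $G_0+o(1)$, where $G_0$ is the continuous field

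$$G_0=\frac{1+q}2\nabla f(y_+)+\frac{1-q}2\nabla f(y_-)+\operatorname{sign}(\theta)\frac{\sigma k}{2n}\big(J(y_+)-J(y_-)\big)^\top\hat u.\tag{12}$$

Choose $\theta_0$ so small that this error and the tolerance of the adversary are both at most $\rho^3$.

As $\eta\to0$, the martingale part of the iterates vanishes on bounded intervals of time $s=t\eta$. Every limit of the stopped iterates is thus a Lipschitz path with $\|\dot X+G_0(X)\|\le\rho^3$ almost everywhere before stopping. It suffices to prove the conclusions, with a uniform margin, for all such paths.

**Distance from the valley.** The force differs from $\mathbb E\nabla f(x+\epsilon)$ by $O(\sigma\rho)$. The first part of (7) gives

$$\tfrac{d}{ds}D^2\le-cD^2+C\sigma\rho D+C\rho^3.$$

Thus $D/\rho=O(\sigma+\sqrt\rho)$, which is less than $c_0/2$ for small $\sigma$ and $\rho$.

**Persistence of the tie.** By (6) and (12),

$$\dot\Delta=-2\rho^2\lambda^2\big(q(\alpha)+O(\sigma+\sqrt\rho)\big).$$

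Choose $\alpha_0>0$ with $q(\alpha_0)=1/2$. Whenever $|\alpha|\ge\alpha_0$, the quantity $|\Delta|$ decreases at rate at least $c\rho^2$. The corresponding threshold $\alpha_0|\theta|\sigma L/n$ for $|\Delta|$ changes at rate $o(1)$. Since $\Delta(z_0)=O(\rho^3)$, we have $|\alpha|\le\alpha_0$ at all times after an initial period of length $O(\rho)$. Consequently $k(\alpha)\ge k(\alpha_0)>0$.

**Motion along the valley.** Let $A$ be the matrix with columns $P\nabla^2F_i\,v$. Differentiating $\lambda=\|Jv\|^2/n$ along $\Gamma$ gives

$$\nabla_\Gamma\lambda=\tfrac2nAJv.\tag{13}$$

Lemma 1 gives $y_+-y_-=2\rho(v+O(\sigma+\sqrt\rho))$ and $\hat u=Jv/\sqrt{n\lambda}+O(\sigma+\sqrt\rho)$. Also $\partial\pi\,\nabla f(y_\pm)=O(\rho^2)$. Substituting in (12),

$$\frac d{ds}\pi(X)=-\operatorname{sign}(\theta)\frac{\rho\sigma k(\alpha)}{2\sqrt{n\lambda}}\Big(\nabla_\Gamma\lambda+O(\sigma+\sqrt\rho)\Big)+O(\rho^2).$$

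Take $\sigma$ small, and then $\rho/\sigma$ small. The speed of $\pi(X)$ is at most $C\rho\sigma$, so it stays in the interior of $K$ until time $c_1/(\rho\sigma)$ for a suitable $c_1$. After the initial period, $\operatorname{sign}(\theta)\dot\lambda\le-c\rho\sigma$. Integrating proves the theorem. ∎

### A.3 Proof of Theorem 2

**Part (i).** Choose $K$ whose relative interior contains the compact set in which the solutions of (4) remain. Let $N=\lceil S/(\eta\rho^2)\rceil$. Fix a small $a>0$, and stop when $D_t>a$ or $\pi(x_t)\notin K$. By (7) and (10), before stopping,

$$\mathbb E_t[D_{t+1}^2-D_t^2]\le\eta\big(-cD_t^2+o(\rho^2)\big).\tag{14}$$

The increments of $D_t^2$ are $O(\eta)$. While $a/2\le D_t\le a$, (14) therefore makes $\exp(c_aD_t^2/\eta)$ a supermartingale, for some $c_a>0$. The probability of crossing this interval by step $N\le\eta^{-2}$ is at most $N\exp(-c_a'/\eta)\to0$. The same argument applies to every smaller $a$, so $\max_tD_t\to0$ in probability up to the stopping time.

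Summing (14) shows that the time average of $\mathbb ED_t^2$ is $o(\rho^2)$, counting only steps before stopping. The same then holds for $\mathbb E\beta_t^2$. The accumulated remainders from (8) and (10) consequently tend to zero in $L^1$. The martingale part of $\pi(x_t)$ has variance $O(N\eta^2)=o(1)$. Uniformly up to stopping, in probability,

$$\pi(x_t)=z_0+\eta\rho^2\sum_{j<t}\Big(-\tfrac12\nabla_\Gamma\lambda(\pi(x_j))+\mu_j\Big)+o(1),\qquad \mu_j:=-\rho^{-1}\mathbb E_j[\nu_j\chi_{B_j}].\tag{15}$$

Fix $R>0$. For a unit vector $w$ and $0<\ell\le R$, applying (9) to $\ell w$ gives

$$\langle w,\mu_j\rangle\le\frac{\iota+o(1)}\ell+\frac\ell2\,w^\top\Sigma w.$$

Optimize over $\ell$, let $\rho\to0$, and then let $R\to\infty$. This yields, uniformly in $j$ and $w$,

$$\langle w,\mu_j\rangle\le\sqrt{2\iota\,w^\top\Sigma w}+o(1).$$

By (15), the stopped paths are tight and all their limits are Lipschitz. Before the limiting stopping time, every limit satisfies

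$$\langle w,z(s_2)-z(s_1)\rangle\le\int_{s_1}^{s_2}\Big(-\tfrac12\langle w,\nabla_\Gamma\lambda\rangle+\sqrt{2\iota\,w^\top\Sigma w}\Big)(z(s))\,ds$$

for all $w$ and $s_1<s_2$. The integrand is the support function of the right side of (4). Differentiation shows that the limit solves (4). Solutions stay away from the boundary of $K$, so stopping has vanishing probability. This proves (i).

**Part (ii).** Write the given solution as $\dot z=-\frac12\nabla_\Gamma\lambda+\Sigma^{1/2}\gamma(s)$, with $\gamma$ measurable and $\|\gamma\|^2\le2\iota$. For a fixed $\kappa>0$, set

$$h_s(B)=-\big\langle(\Sigma(z(s))+\kappa\,\mathrm{Id})^{-1/2}\gamma(s),\ \chi_B(z(s))\big\rangle.$$

This variable is bounded and centered. For some $c_\kappa>0$,

$$\mathbb Eh_s^2\le2\iota(1-c_\kappa),\qquad -\mathbb E[h_s\chi_B(z(s))]=\Sigma^{1/2}\gamma(s)+O(\sqrt\kappa).$$

First use Lemma 1 to reach $\Delta=0$. This takes negligible time and distance. Then choose $y_\pm$ with probabilities $\frac12(1\pm q\pm\rho h_s(B))$. The force is

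$$G=\frac{1+q}2\nabla f(y_+)+\frac{1-q}2\nabla f(y_-)+\frac\rho2\,\mathbb E\big[h_s(g_B(y_+)-g_B(y_-))\big].$$

The last term is $O(\rho^2)$ and does not depend on $q$. By (6), when $D/\rho$ is small the equation $\langle\nabla\Delta,G\rangle=0$ has a unique solution $q=O(D/\rho+\rho)$. This solution is smooth in $x$ and measurable in $s$.

With this choice, the path $dX/ds=-\rho^{-2}G$ preserves $\Delta=0$. Its rule is thus exactly accurate, and has leakage $O(\rho^2)$ by Lemma 3. Inequality (7) keeps $D=O(\rho^{3/2})$, so $q$ remains well defined and tends to zero. For small $\rho$, Lemma 3 then improves the leakage bound to $(\frac12+o(1))\rho^2\mathbb Eh_s^2\le\iota\rho^2$.

Since $\mathbb E[\nu\chi_B]=\rho\,\mathbb E[h_s\chi_B]$, equation (8) gives

$$\frac d{ds}\pi(X)=-\tfrac12\nabla_\Gamma\lambda(\pi(X))-\mathbb E[h_s\chi_B(\pi(X))]+O(\rho^{1/4}).$$

The first two terms have a Lipschitz constant independent of $\kappa$, because $\mathbb Eh_s^2\le2\iota$. By Gronwall's inequality, $X$ exists on $[0,S]$ and stays within $O(\sqrt\kappa)+o(1)$ of $z$. Apply Lemma 4 in the time variable $s/\rho^2$, and let $\kappa\to0$ sufficiently slowly. ∎

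### A.4 Proof of Theorem 3

**Part (i).** We may assume $\iota\ge0$. Choose $w$ such that

$$V(z):=\tfrac12\langle w,\nabla_\Gamma\lambda(z)\rangle-\tfrac12w^\top\Sigma(z)w>\iota.$$

Suppose that the average leakage is at most $\iota\rho^2$ along a subsequence of horizons. Let $\mathcal E_t$ be the event that all iterates from step $T/2$ through step $t$ lie within $a$ of $z$. Write

$$[Y]=\frac2T\sum_{T/2\le t<T}\mathbb E[\mathbf 1_{\mathcal E_t}Y_t],$$

so that $[1]\to1$. Multiply (10) by $\mathbf 1_{\mathcal E_t}$ and sum. The left sides telescope to bounded quantities. Since $\eta\to0$ and $\eta T\to\infty$,

$$[\langle e,G\rangle]\to0,\qquad[\langle w,\partial\pi\,G\rangle]\to0.$$

The first limit and (7) give $[D^2]\le Ca\rho^2$ for large $T$. Hence $[\beta^2]\le C\sqrt a\,\rho^2$. The second limit, together with (8), (9) and Cauchy–Schwarz, gives

$$[I]\ge\rho^2\big(V(z)-Ca^{1/4}\big)-o(1).$$

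For sufficiently small $a$, this contradicts $[I]\le\iota\rho^2$.

**Part (ii).** Since $P\nabla F_i=0$, we have $\chi_B=-b^{-1}\sum_l\zeta_lP\nabla^2F_{i_l}v$. Thus $\Sigma=\sigma^2AA^\top/(bn)$. Using (13),

$$\iota_*(z)=\frac1n\sup_w\Big\{\langle A^\top w,Jv\rangle-\frac{\sigma^2}{2b}\|A^\top w\|^2\Big\}\le\frac{b\|Jv\|^2}{2n\sigma^2}=\frac{b\lambda}{2\sigma^2}.$$

At a nondegenerate point $A^\top$ is onto, and equality holds.

**Part (iii).** We find points at which a leaky rule cancels the force exactly, including all higher orders in $\rho$. At such points, any positive tolerance permits motion in every direction.

We may assume $\delta\le\rho^3$. Let $K$ be a compact neighborhood of the given path in $\Gamma$ on which $b\lambda/(2\sigma^2)<\iota$.

*Step 1: neutral points.* Fix a base point $z'\in K$, and write $x=z'+\rho\xi$. For $p_\pm=(1\pm q)/2$, define

$$\tau=\frac{\Delta}{2\rho^2},\qquad R=\frac{p_+r(y_+)+p_-r(y_-)}\rho,\qquad \bar J=p_+J(y_+)+p_-J(y_-).$$

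These functions are smooth up to $\rho=0$. At $(\xi,q,\rho)=0$, both $\tau$ and $R$ vanish. By Lemma 1, their differentials in $(\xi,q)$ there are

$$d\tau=\lambda\langle v,d\xi\rangle,\qquad dR=J(Q\,d\xi+v\,dq),\tag{16}$$

where $J=J(z')$.

Restricted to $d\xi$ in the $n$-dimensional normal space, this linear map is invertible. Indeed, $d\tau=0$ implies $Q\,d\xi\perp v$. Then $dR=0$ forces $d\xi=0$ and $dq=0$, since $Q$ preserves the normal space and $J$ is injective on it.

By the implicit function theorem, the equations $\tau=0$ and $R=0$ have a unique solution with normal $\xi$ in a fixed neighborhood of $(\xi,q)=0$. This solution has size $O(\rho)$. It defines a *neutral point* $x_\rho(z')=z'+O(\rho^2)$, which is continuous in $z'$ and independent of the sign chosen for $v$.

At any point with $\tau=0$, apply Lemma 3 to $y_\pm$ with $m_\pm=r(y_\pm)-\rho R$. The resulting rule is exactly accurate. When $\xi,q=O(\sqrt\rho)$, (11) gives, for small $\rho$,

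$$G=\frac\rho n\bar J^\top R,\qquad I\le(1+O(\sqrt\rho))\frac{b\rho^2\lambda}{2\sigma^2}<\iota\rho^2.\tag{17}$$

At a neutral point this force is zero.

*Step 2: reaching a neutral point.* Start with the rule, independent of $B$, whose density on the ball is proportional to $(f(x+\epsilon)-\Phi(x)+\delta/2)_+$. It is $\delta/2$-accurate. Its force is continuous in $x$ and equals $\nabla f(x)+O(\rho)$.

Fix a small $a>0$. By Peano's theorem and Gronwall's inequality, for small $\rho$ a solution of $\dot X=-G$ comes within $a$ of $z_0$ in bounded time. From then on, (7) gives $D(s)\le a\exp(-cs)+C\rho^{3/2}$. Hence $D=O(\rho^{3/2})$ after a further time $O(\log(1/\rho))$. The distance traveled in this period is $O(a+\rho\log(1/\rho))$, so the path remains near $z_0$. Lemma 1 then brings it to $\tau=0$ with $\xi=O(\sqrt\rho)$, relative to a base point near $z_0$.

Keep this base point fixed, and use the rule (17). Determine $q=q(\xi)$ from

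$$\langle\nabla_\xi\tau,\bar J^\top R\rangle=0.\tag{18}$$

By (16), the differential of the left side at the origin is $n\lambda^2(\langle v,d\xi\rangle+dq)$. Thus $q(\xi)$ exists, is smooth, and has size $O(\|\xi\|+\rho)$. For $\hat R(\xi)=R(\xi,q(\xi))$, we obtain

$$\partial\hat R=J(Q-vv^\top)+O(\|\xi\|+\rho).$$

The flow $\dot\xi=-\bar J^\top\hat R/n$ preserves $\tau=0$. Equation (18) also implies $|\langle v,J^\top\hat R\rangle|\le C(\|\xi\|+\rho)\|\hat R\|$. Since $Q\succeq\mathrm{Id}$ and $J$ has rank $n$,

$$\frac d{ds}\|\hat R\|^2\le-\big(c-C(\|\xi\|+\rho)\big)\|\hat R\|^2.$$

So $\hat R$ decays exponentially from its initial size $O(\sqrt\rho)$. The total displacement of $\xi$ is $O(\sqrt\rho)$, which keeps all these estimates valid. The path converges to a point with $\tau=0$ and $R=0$. Take its projection $z_1$ as the base point. Uniqueness in Step 1 shows that the limit is $x_\rho(z_1)$. For small $a$, the point $z_1$ is joined to $z$ by a path in $K$.

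*Step 3: all small forces are available.* Fix a neutral point $x$, and write $J_+=J(y_+)$. Let $\mathcal G$ be the convex set of forces at $x$ of rules that are $\delta/4$-accurate there and have leakage at most $\iota\rho^2$. We claim that $0$ lies in the interior of $\mathcal G$.

Take any $y$ with $\|y-x\|\le\rho$ and $f(y)\ge\Phi(x)-\delta/4$, and any $k\in\mathbb R^n$ with $\|k\|\le\rho$. Apply Lemma 3 to the three points $y_+,y_-,y$, with probabilities $(1-\alpha)p_+$, $(1-\alpha)p_-$, $\alpha$, and with

$$m_+=r(y_+)-\frac{\alpha\,(r(y)-k)}{(1-\alpha)p_+},\qquad m_-=r(y_-),\qquad m_y=r(y)-k.$$

The weighted mean of these vectors is zero. For small $\alpha>0$, the leakage is below $\iota\rho^2$, by the strict inequality in (17). The force is

$$\frac\alpha n\Big(J_+^\top r(y)+(J(y)-J_+)^\top k\Big).$$

If the claim fails, some $w\ne0$ has nonnegative inner product with every element of $\mathcal G$. Minimizing over $k$ gives

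$$\langle J_+w,r(y)\rangle\ \ge\ \rho\,\|(J(y)-J_+)w\|.\tag{19}$$

This holds for $y=y_-$ and for all $y$ in the ball sufficiently close to $y_+$.

Because $p_+r(y_+)+p_-r(y_-)=0$, the left side of (19) vanishes at both $y_\pm$. It therefore has a local minimum on the ball at $y_+$. Its gradient there is $J_+^\top\Lambda J_+w$, where $\Lambda=\operatorname{diag}(\varphi_i''(F_i(y_+)))\succ0$. This gradient must be radial. So is the nonzero vector $n\nabla f(y_+)=J_+^\top r(y_+)$.

Since $J_+^\top$ is injective, $\Lambda J_+w=\mu\,r(y_+)$ for a scalar $\mu$. Then

$$\langle J_+w,\Lambda J_+w\rangle=\mu\langle J_+w,r(y_+)\rangle=0,$$

so $J_+w=0$. Now (19) gives $J(y)w=0$ on a nonempty open set. Thus $w$ is a dead direction, a contradiction. The claim follows.

*Step 4: moving and holding.* None of the restrictions on $\rho$ above involved $\delta$. Now fix both.

By Step 3, each neutral point has finitely many rules whose forces contain a neighborhood of zero in their convex hull. By continuity, there is an open ball around that point on which the same rules are $\delta/2$-accurate and their mixtures produce every force in a fixed neighborhood of zero. The mixture weights can be chosen measurably, for example by least norm.

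The image under $x_\rho$ of the path from $z_1$ to $z$ is covered by finitely many such balls, including balls centered at its endpoints. The trajectory of Step 2 enters the first ball in finite time. Continue it along a polygonal path in their union to $x_*=x_\rho(z)$, at a sufficiently small speed. The whole path has finite duration and satisfies the hypotheses of Lemma 4. Since $\eta T\to\infty$, the iterates reach any prescribed neighborhood of $x_*$ before step $T/2$, with probability tending to one.

Shrink the last ball to a radius $a'\le\rho^2$. Inside it, choose the mixture with force $\kappa(x_t-x_*)$ for a small fixed $\kappa>0$. Then

$$x_{t+1}-x_*=(1-\eta\kappa)(x_t-x_*)+\eta M_{t+1},$$

where the $M_t$ are bounded martingale differences. Set them to zero after the first exit from the ball. For each $t$, Azuma's inequality gives

$$\mathbb P\Big(\Big\|\eta\sum_{j\le t}(1-\eta\kappa)^{t-j}M_j\Big\|>a'/2\Big)\le2d\exp(-c'/\eta),$$

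with $c'>0$ independent of $t$ and $\eta$. Starting within $a'/2$ of $x_*$, the probability of exit by step $T$ is therefore at most $2dT\exp(-c'/\eta)\to0$. On exit, switch to an exact maximizer chosen without using the minibatch. Accuracy and the leakage bound then hold at every step. ∎

**Remark.** The moment computation in Lemma 3 also gives $\mathbb E[U_jf_B(y)]=-\langle m_j,F(y)\rangle/n$. For the rule (17) at a neutral point, it follows that

$$\mathbb E[f_B(x+\epsilon)-f_B(x)]=\sum_\pm p_\pm\Big(f(y_\pm)-\tfrac1n\langle r(y_\pm),F(y_\pm)\rangle\Big)-f(x)=-\tfrac12\rho^2\lambda+O(\rho^3).$$

This is the friendliness mentioned in Section 3.2.

### A.5 Proof of Corollary 1

Each $F_i$ is a positive multiple of the network output minus a target. These multiples do not affect the arguments, so we omit them.

**Independent features.** Take finitely many distinct inputs with last coordinate $1$. There is $w$ for which the numbers $c_i=\langle w,\omega_i\rangle$ are distinct and negative. As $\ell\to\infty$, both $\psi(\ell c_i)$ and $\psi'(\ell c_i)$ are asymptotic to $\exp(\ell c_i)$. Hence the functions $w\mapsto\psi(\langle w,\omega_i\rangle)$ are linearly independent, and so are the functions $w\mapsto\psi'(\langle w,\omega_i\rangle)$. By analyticity, square matrices of either kind of feature are invertible for almost all hidden weights.

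**The valley.** On $\Gamma$, the Jacobian $J$ has rank $n$. Thus $\Gamma$ is an analytic manifold with tangent space $\ker J=\ker H$. All entries of $JJ^\top$ are positive, so its top eigenvalue is simple by Perron's theorem.

To see that $\Gamma$ is connected, fix reference hidden weights for which every $n$ neurons have independent features. From any configuration of rank $n$, keep $n$ independent neurons fixed and move the others to their reference values. At least $n$ neurons are then at their reference values, so the remaining ones can be moved as well. The admissible hidden weights are therefore path connected. Since $\Gamma$ is an affine bundle over them, it is path connected too.

**No dead direction.** By analyticity, a dead direction $(\dot a_j,\dot w_j)_j$ would satisfy

$$\sum_j\Big(\dot a_j\,\psi(\langle w_j,\omega_i\rangle)+a_j\,\psi'(\langle w_j,\omega_i\rangle)\langle\dot w_j,\omega_i\rangle\Big)=0$$

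for all parameters and all $i$. The coefficient of $a_j$ gives $\dot w_j=0$, because the inputs span. Varying $w_j$ then gives $\dot a_j=0$. Theorem 3(iii) now applies to every $z\in\Gamma$.

**Choice of target.** With the hidden weights fixed, the interpolating output weights form an unbounded affine space. On this space $\lambda\ge\|\nabla F_1\|^2/n$ is unbounded. For the training inputs together with $M-n$ further inputs, almost every choice of hidden weights gives an invertible feature matrix. All $M$ outputs can then be prescribed.

**Nondegeneracy.** The function $\det(A^\top A)$ is analytic on the connected manifold $\Gamma$, so it suffices to find one point where it is nonzero. Interpolate with $n$ neurons and give all other neurons output weight zero. Choose $n$ of the latter so that the matrix $[\psi'(\langle w_j,\omega_i\rangle)]$ is invertible.

We may take $v$ to be a positive multiple of $J^\top u$, where $u>0$ is the Perron vector of $JJ^\top$. Then its $a_j$-coordinate $v_{a_j}$ is positive. For each chosen spare neuron $j$, the bias coordinate of $\nabla F_i$ is zero, while that of $\nabla^2F_i\,v$ is $v_{a_j}\psi'(\langle w_j,\omega_i\rangle)$.

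If $Am=0$, then $\sum_im_i\nabla^2F_i\,v$ lies in the span of the $\nabla F_i$. Its bias coordinates at these neurons must vanish, which forces $m=0$. ∎
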